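# Application-Driven Learning: An Exact Convergence Condition and Sharp Rates for Closed-Loop Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Application-driven learning fits a point forecast by minimizing the assessed cost of the plans it induces. Dias Garcia, Street, Homem-de-Mello and Muñoz proved that this bilevel estimator converges when the parameter set is compact and plans are unique, but gave no rate. We give a necessary and sufficient condition on the forecasting model for convergence in cost, and then determine the rate. Consider $p$ linear forecast parameters and a planning problem with $d$ variables and $m$ constraints, and put $\Lambda=d\log(2+m/d)$. With $T\le e^{\Lambda}$ independent observations, the worst-case excess cost of the estimator, relative to the range of the cost, has order
$$\min\Big\{1,\ \sqrt{p\Lambda/T}+p\log\log\chi/T\Big\},$$
where $\chi$ measures the steepness of the assessment cost. No method can improve the square-root term. A modified estimator removes the last term and is minimax optimal over all convex assessment costs, for every sequence of $\beta$-mixing coefficients. For larger $T$, the gap is at most logarithmic. We also obtain rates for binary planning variables, forecasts in any planning coefficient, and ReLU networks.

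**Key words:** application-driven learning, bilevel optimization, sample complexity, minimax rates, dependent data

## 1. Introduction

A power system operator feeds a point forecast into a deterministic planning model and pays for corrective actions once demand is known. These costs are asymmetric, so the most accurate forecast need not be the cheapest. Dias Garcia et al. (2021) therefore estimate the forecast by a bilevel program, whose lower level makes the plan and whose upper level assesses it.

Their main theorem states that the estimated parameters approach the optimal set almost surely. It assumes a compact parameter set, unique plans, a bounded dual feasible set and integrable observations. It does not say how much data is needed. They leave open convergence conditions and rates for integer models, uncertainty in other coefficients, vector autoregressions and neural networks.

### 1.1. Gap in the literature

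Bilevel point forecasts are also studied by Muñoz et al. (2022) and Homem-de-Mello et al. (2024). General sample-size bounds (Shapiro et al. 2014) apply to them, but involve the diameter of the parameter set and a Lipschitz constant of the plan. Neither is controlled by the size of the model.

For predicted objective coefficients, El Balghiti et al. (2019) prove generalization bounds, Hu et al. (2022) prove upper and lower bounds, and Liu et al. (2024) allow mixing data. There the cost is linear in the plan, whereas ours is the value of a second optimization problem. Le et al. (2026) and Nguyen and Nguyen (2026) bound the pseudo-dimension of piecewise polynomial bilevel problems. Their guarantees concern independent data and depend on the piecewise structure of both levels.

For dependent data, Adams and Nobel (2010) and van Handel (2013) give uniform ergodic theorems. Yu (1994), Doukhan et al. (1995), Rio (2017) and Deb and Mukherjee (2024) study mixing empirical processes. To our knowledge, earlier work does not identify the rate of the closed-loop estimator or decide whether it is optimal.

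### 1.2. Objective and contribution

We aim to determine when and how fast application-driven learning converges.

1. We characterize the forecasting models for which the cost converges in every linear application (Theorem 1). This contains the convergence theorem of Dias Garcia et al. (2021). The proof reduces the question to a theorem of van Handel (2013).

2. We prove a finite-sample bound with universal constants (Theorem 2). The assessment model enters only through its range and the iterated logarithm of its steepness.

3. We prove that every estimator must pay for the size of the planning model. The closed-loop estimator must also pay for the iterated logarithm (Theorem 3).

4. We construct an estimator that avoids the second cost, and obtain matching bounds for both estimators (Theorem 4 and Corollary 2).

The last two items have precedents in stochastic convex optimization. Feldman (2016) shows that empirical minimization can fail for bounded convex costs on a disk. Carmon et al. (2024) obtain a two-term rate for Lipschitz convex costs. Our cost is not convex in the parameters, and its regions of convexity change with each observation.

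## 2. Application-Driven Learning and Forecasting

The observations $\xi_t=(X_t,Y_t)$ have common law $P$ on a product $\mathcal X\times\mathcal Y$ of Borel subsets of Euclidean spaces. The forecast is a Borel map $\Psi:\Theta\times\mathcal X\to\mathbb R^n$, where $\Theta\subset\mathbb R^p$ is nonempty and Borel. Plans lie in a nonempty polytope $Z$.

In a *linear application*, the planning and assessment costs are
$$G_i(z,y)=c_i^\top z+\min_u\{q_i^\top u: W_iu\ge b_i-H_iz+F_iy\},\qquad i\in\{\mathrm p,\mathrm a\}.\tag{1}$$
We require that $\min_{z\in Z}G_{\mathrm p}(z,\hat y)$ be finite for every $\hat y$, and that $G_{\mathrm a}$ be finite on $Z\times\mathcal Y$. By duality, $G_{\mathrm a}(\cdot,y)$ is then a maximum of affine functions whose slopes lie in a finite set independent of $y$. It is therefore Lipschitz, uniformly in $y$.

Let $\zeta(\hat y)$ be the lexicographically smallest optimal plan. Dias Garcia et al. (2021) also mention such a rule. Without one, the upper level could break ties after seeing $Y_t$. Define
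$$f_\theta(x,y)=G_{\mathrm a}\big(\zeta(\Psi(\theta,x)),y\big)-\min_{z\in Z}G_{\mathrm a}(z,y),$$
$$R(\theta)=Pf_\theta,\qquad R_T(\theta)=\frac1T\sum_{t=1}^Tf_\theta(\xi_t).$$
The subtracted term does not depend on $\theta$. It makes $f_\theta$ bounded, so no moment assumption is needed. Write $R^*=\inf_\Theta R$ and $S^*=\operatorname{argmin}_\Theta R$.

A *closed-loop estimator* is a measurable $\theta_T\in\Theta$ with
$$R_T(\theta_T)\le\inf_\Theta R_T+\varepsilon_T,$$
where $\varepsilon_T\ge0$ is deterministic. It is *exact* if $\varepsilon_T=0$. When plans are unique, the exact estimators are those of Dias Garcia et al. (2021).

Throughout, $c$ and $C$ denote positive universal constants.

## 3. A Motivating Example

Parametric linear programs can have exponentially many pieces (Murty 1980). This already happens in a DC dispatch problem with susceptances 1 and 2.

Take a reference bus $o$ with angle zero and buses $v_0,\dots,v_J$ with angles $\phi_0,\dots,\phi_J$. Each has a generator and a fixed local load, both large enough that generation limits never bind. Add the following load buses, where $s\in[-1,1]$ is the forecast.

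- Bus $u_0$ has load $1+s$ and lines of susceptance 1 to $v_0$ and $o$.
- For $j\ge1$, bus $u_j$ has load 1 and lines of susceptance 1 to $v_j$ and $o$. It also has a line of susceptance 2 and limit 1 to $v_{j-1}$.

Lines to $o$ have limit $1/2$, and the remaining lines are unconstrained. The angle at $u_0$ is $(\phi_0-1-s)/2$, and the angle at $u_j$ is $(2\phi_{j-1}+\phi_j-1)/4$. The limits therefore read
$$s\le\phi_0\le s+2,\qquad 2|\phi_{j-1}|-1\le\phi_j\le3-2|\phi_{j-1}|.$$

The angles are affine in generation and load. We can thus choose generation costs so that the objective is $\sum_j5^{-j}\phi_j$ plus a function of $s$. Adding a common constant makes these costs positive.

Put $\phi_0^*=s$ and $\phi_j^*=2|\phi_{j-1}^*|-1$. For feasible $\phi$, the difference $\Delta=\phi-\phi^*$ satisfies $\Delta_0\ge0$ and $\Delta_j\ge-2|\Delta_{j-1}|$. Hence $\Delta_j\ge|\Delta_j|-4|\Delta_{j-1}|$, and
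$$\sum_j5^{-j}\Delta_j\ge\frac15\sum_j5^{-j}|\Delta_j|.$$
So $\phi^*$ is the unique optimum. As $s$ increases, $\phi^*_J$ crosses $[-1,1]$ exactly $2^J$ times. One forecast parameter can therefore encode many separate decisions, which is the mechanism behind Theorem 3(a).

## 4. Convergence Results

We treat almost sure convergence first and rates second. All proofs are in Appendix A.

### 4.1. An exact condition

Say that $\Psi$ *memorizes* if there are $a\in\mathbb R^n$, levels $\alpha<\alpha'$ and $\theta_1,\theta_2,\ldots\in\Theta$ with the following property. For every $J\subset\mathbb N$, some $x\in\mathcal X$ satisfies
$$a^\top\Psi(\theta_j,x)<\alpha\ \ (j\in J),\qquad a^\top\Psi(\theta_j,x)>\alpha'\ \ (j\notin J).$$
A sequence of functions with this property is called *Boolean $\sigma$-independent*. For example, nested intervals show that $\sin(\theta x)$ memorizes, with $\theta_j=10^j$.

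**Theorem 1.** *Let $\Psi$ be continuous in $\theta$.*

*(a) Suppose that $\Psi$ does not memorize. For every linear application and every stationary ergodic process $(\xi_t)$, we have $\sup_\Theta|R_T-R|\to0$ almost surely. Hence $R(\theta_T)\to R^*$ almost surely whenever $\varepsilon_T\to0$.*

*(b) Suppose that $\Psi$ memorizes. There are a linear application with unique plans, i.i.d. data and exact closed-loop estimators for which $R(\theta_T)-R^*$ almost surely equals the same positive constant for all $T$.*

**Corollary 1.** *If $\Psi$ is continuous in $\theta$ and $\Theta$ is compact, then $\Psi$ does not memorize. In the setting of Theorem 1(a), $\operatorname{dist}(\theta_T,S^*)\to0$ almost surely whenever $\varepsilon_T\to0$.*

This is the conclusion of Theorem 1 of Dias Garcia et al. (2021), without uniqueness, dual boundedness, integrability or continuity in $x$. It also gives their Theorem 2 whenever features and outcomes are jointly stationary and ergodic, as they are for a fixed window of lags.

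### 4.2. Rates

**Assumption 1.** *The planning problem is $\min\{c(\hat y)^\top v:A(\hat y)v\ge b(\hat y)\}$, with $v=(z,u)\in\mathbb R^d$. Its $m$ inequalities include those defining $Z$. All coefficients are affine in $\hat y$, and some variables may be binary. An optimal solution exists for every $\hat y$.*

This includes (1) and unit commitment models. We measure their size by
$$\Lambda=d\log(2+m/d).$$

**Assumption 2.** *The function $G_{\mathrm a}$ is convex and continuous in $z$, and Borel in $y$. There are $B>0$ and $\chi\in[16,\infty]$ such that, for all $z,z'\in Z$, $y\in\mathcal Y$ and $\delta\in(0,1]$,*
$$|G_{\mathrm a}(z,y)-G_{\mathrm a}(z',y)|\le B,\qquad |G_{\mathrm a}((1-\delta)z+\delta z',y)-G_{\mathrm a}(z,y)|\le\chi\delta B.$$

Thus $B$ bounds what a wrong plan can cost, and $\chi$ bounds the relative steepness. Both can be taken finite in every linear application.

**Assumption 3.** *For each $x$, the forecast is computed in $L$ rounds. Each round reads the signs of at most $K$ polynomials in $\theta$ of degree at most $K$, chosen using $x$ and the earlier signs. The output is a vector of polynomials of degree at most $K$, chosen in the same way. Here $1\le L\le K$ and $K\ge2$.*

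Forecasts that are affine in $\theta$, including vector autoregressions, have $L=1$ and $K=2$. A ReLU network with $L$ hidden layers of width $w$ has $K=\max\{w,L+1\}$. Parameters and features may be unbounded.

**Assumption 4.** *The process $(\xi_t)_{t\in\mathbb Z}$ is stationary. For $k\ge1$, the joint law of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$ is within total variation distance $\beta_k$ of the product of their laws. Here $1=\beta_0\ge\beta_1\ge\cdots\ge0$.*

Define
$$\bar\beta_q=\frac1q\sum_{k=0}^{q-1}\beta_k,\qquad \rho_T(V)=\min\Big\{1,\ \min_{q\in\mathbb N}\Big(\frac{qV}{T}+\bar\beta_q\Big)\Big\}.$$
For $V\le T$, this quantity has the following orders.

| Dependence | Order of $\rho_T(V)$ |
|---|---|
| i.i.d. | $\sqrt{V/T}$ |
| $\beta_k=e^{-k/\tau}$, $\tau\ge1$ | $\min\{1,\sqrt{\tau V/T}\}$ |
| $\beta_k=(1+k)^{-1}$ | $\sqrt{(V/T)\log(eT/V)}$ |
| $\beta_k=(1+k)^{-a}$, fixed $0<a<1$ | $(V/T)^{a/(1+a)}$ |

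**Theorem 2.** *Under Assumptions 1–4 with $\chi<\infty$, every closed-loop estimator satisfies*
$$\mathbb E R(\theta_T)-R^*\le CB\rho_T(V)+\varepsilon_T,\qquad V=p\,(\Lambda+L\log K+\log\log\chi).$$

The next result shows that neither $\Lambda$ nor $\log\log\chi$ can be deleted.

**Theorem 3.** *Fix $T\ge1$ and $B>0$.*

*(a) Let $p\ge1$, $d\ge2$ and $m\ge3d$, and take $\Psi(\theta,x)=\theta^\top x$ on $\Theta=[0,2]^p$. There is a linear application with at most $d$ planning variables and $m$ constraints, and with $\chi=16$, for which the following holds. For every sequence $(\beta_k)$ and every estimator $\hat\theta$, some process satisfying Assumption 4 has*
$$\mathbb ER(\hat\theta)-R^*\ge cB\rho_T(p\Lambda).$$

*(b) Let $p\ge2$ and $16\le\chi<\infty$. There are a linear application with $d=4$ and $m=8$, a linear forecast on $\Theta=[0,1]^p$, i.i.d. data and an exact closed-loop estimator with*
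$$\mathbb ER(\theta_T)-R^*\ge cB\min\{1,\ p\log\log\chi/T\}.$$

*In both parts, plans are unique, and the data and dual feasible sets are bounded.*

**Remark 1.** Part (b) uses an unfavorable choice among the exact minimizers. The theorem of Dias Garcia et al. (2021), like our upper bounds, covers every such choice.

## 5. Solution Methodology

The proof of Theorem 3(b) uses parameters near the boundary of a region on which the cost is convex. Moving slightly inward costs little and prevents overfitting. The difficulty is that the region depends on the features, so it must itself be learned.

Let the planning cost have the form (1), let $\Psi$ be affine in $\theta$, and let $\Theta$ be a polyhedron. Call $x$ *regular* for a polyhedron $\Pi\subset\mathbb R^p$ if $\zeta(\Psi(\cdot,x))$ is affine on $\Pi$. The estimator uses three constructions from Appendix A.

- Lemma 1 gives $M\le e^{C\Lambda}$ hyperplanes such that $\zeta$ is affine on each closed cell of their arrangement.
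- Lemma 6 assigns a polyhedron, called a *prism*, to each list of $2p$ affine functions of $\theta$.
- Lemma 7 assigns a finite *grid* to each prism that meets $\Theta$.

**Algorithm 1.**

1. Write the $2M$ closed half-spaces bounded by the hyperplanes as $\{a\ge0\}$. Form all functions $\theta\mapsto a(\Psi(\theta,X_t))$ with $t\le\lfloor T/2\rfloor$.
2. Form the prism of every list of $2p$ such functions. Let $\mathcal C$ be the union of their grids.
3. Return a point $\tilde\theta_T\in\mathcal C$ with the least average cost on the remaining observations.

The algorithm does not use $B$, $\chi$ or $(\beta_k)$. It enumerates exponentially many prisms, and we make no claim of computational efficiency.

**Theorem 4.** *In the setting of this section, let Assumptions 2 and 4 hold and let $T\ge2$. Put $V_0=p(\Lambda+\log T)$.*

*(a) For every $\chi\le\infty$,*
$$\mathbb ER(\tilde\theta_T)-R^*\le CB\rho_T(V_0).$$

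*(b) If the data are i.i.d. and $\chi<\infty$, every closed-loop estimator satisfies*
$$\mathbb ER(\theta_T)-R^*\le CB\Big(\sqrt{\frac{V_0}T}+\frac{p\log\log\chi}{T}\Big)+4\varepsilon_T.$$

Theorems 2–4 together give the exact orders.

**Corollary 2.** *Let $p,T\ge2$, $d\ge4$, $m\ge3d$ and $\min\{\log T,\log\log\chi\}\le\Lambda$. Take the worst case over linear applications, affine forecasts, polyhedral parameter sets and processes with the given parameters. Up to universal constants:*

*(a) the minimax excess cost is $B\rho_T(p\Lambda)$;*

*(b) for i.i.d. data and $\chi<\infty$, the worst excess cost of exact closed-loop estimators is*
$$B\min\Big\{1,\ \sqrt{p\Lambda/T}+p\log\log\chi/T\Big\}.$$

## 6. Conclusions

Closed-loop estimation converges in cost for all linear applications exactly when the forecasting model does not memorize. For affine forecasts, the data requirement is governed by the number of parameters times the size of the planning model. At a fixed cost range, a more detailed assessment model requires no additional data if the estimator is modified.

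Some questions remain. When both $\log T$ and $\log\log\chi$ exceed $\Lambda$, Theorem 4 has $\Lambda+\log T$ where the lower bounds have $\Lambda$. We have not proved that the neural network term is sharp. Our results concern global optimization up to a tolerance, and do not cover arbitrary local minima.

## Appendix A. Proofs of Theorems

In the proofs of Theorems 2–4 we scale costs so that $B=1$. Suprema over Borel parameter sets are universally measurable, and we use completed probability spaces.

### A.1. Structure of the plan

**Lemma 1.** *Under Assumption 1, there are $M_0\le e^{C\Lambda}$ rational maps of $\hat y$, called candidates, each with numerators and a common denominator of degree at most $d$. For every $\hat y$, some candidate is defined, is optimal and has plan $\zeta(\hat y)$.*

*If the planning cost has the form (1), then $\zeta$ is continuous. It is affine on each closed cell of an arrangement of $1\le M\le e^{C\Lambda}$ hyperplanes.*

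*Proof.* Choose a binary assignment, a set $I$ of rows and an equally large set $J$ of continuous variables. Set the other continuous variables to zero and solve the rows $I$ as equations by Cramer's rule. This gives at most $2^d\binom{m+d}{d}\le e^{C\Lambda}$ candidates.

Fix the binary part of an optimal solution with plan $\zeta(\hat y)$. The optimal solutions with this binary part and this plan form a face of a polyhedron. That face contains a minimal face, which is the solution set of some linearly independent rows $I$. Any $J$ with $A_{IJ}$ nonsingular gives the required candidate.

Under (1), the candidates are affine. By Hoffman's error bound, a nonempty polyhedron with a fixed matrix is Lipschitz in its right-hand side in the Hausdorff metric. The optimal value is therefore Lipschitz. Append optimality as a constraint and repeat for each coordinate of $z$. This shows that $\zeta$ is Lipschitz.

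Two distinct affine plans can agree only within a hyperplane. Take one such hyperplane for each pair, adding an arbitrary one if there are none. On each open cell, connectedness forces $\zeta$ to equal a single affine plan. Continuity extends this to the closure. ∎

### A.2. Almost sure convergence

We use the following results of van Handel (2013, Theorem 1.3, Corollary 1.4 and Section 3.1). Let $\mathcal F$ be a uniformly bounded class of measurable functions on a standard Borel space, with a countable subset that is dense for pointwise convergence.

- The class contains no Boolean $\sigma$-independent sequence if and only if it is totally bounded in $L^1(\mu)$ for every probability $\mu$. In that case, averages along any stationary ergodic process converge almost surely, uniformly over $\mathcal F$.
- If $(g_j)$ is Boolean $\sigma$-independent at levels $\alpha<\alpha'$, there is a probability $\mu$ under which the events $\{g_j<\alpha\}$ are independent and $\mu(g_j<\alpha)=\mu(g_j>\alpha')=1/2$.

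**Proof of Theorem 1.** (a) Fix a coordinate $\zeta_i$ with affine pieces $a_l$. Let $[\cdot]$ denote truncation to a bounded interval containing the range of $\zeta_i$. Along any segment, each $[a_l]$ is monotone, and $\zeta_i$ agrees piecewise with these functions. Hence
$$|\zeta_i(y)-\zeta_i(y')|\le\sum_l\big|[a_l(y)]-[a_l(y')]\big|.\tag{2}$$

Each class $\{[a_l(\Psi(\theta,\cdot))]:\theta\in\Theta\}$ has a countable dense subset, by continuity in $\theta$. It contains no Boolean $\sigma$-independent sequence, because $\Psi$ does not memorize. It is therefore totally bounded in every $L^1(\mu)$.

By (2) and the Lipschitz property of $G_{\mathrm a}$, the class $\{f_\theta\}$ is totally bounded in every $L^1(\mu)$ as well. It also has a countable dense subset. Uniform convergence follows, and
$$R(\theta_T)-R^*\le2\sup_\Theta|R_T-R|+\varepsilon_T.\tag{3}$$

(b) Put $g_j=a^\top\Psi(\theta_j,\cdot)$. Take $Z=[\alpha,\alpha']$, $G_{\mathrm p}(z,\hat y)=|z-a^\top\hat y|$ and $G_{\mathrm a}(z,y)=z$. The sequence $(g_j)_{j\ge2}$ is Boolean $\sigma$-independent on the Borel set $\{g_1<\alpha\}$. Draw i.i.d. features from the corresponding measure $\mu$, and let the outcomes be constant.

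The first parameter of the sequence has $R=0$, and every other one has $R=(\alpha'-\alpha)/2$. For each $T$, the events $\{g_j(X_t)<\alpha\text{ for all }t\le T\}$, $j\ge2$, are independent with probability $2^{-T}$. Almost surely one occurs. The first such parameter has zero empirical cost and is the required estimator. ∎

**Proof of Corollary 1.** A memorizing sequence would have a convergent subsequence. Along it, $\Psi(\theta_j,x)$ converges for every $x$. Taking $J$ to contain alternate terms gives a contradiction. By bounded convergence, $R$ is continuous. Every limit point of the estimators therefore lies in $S^*$, and compactness finishes the proof. ∎

### A.3. The general upper bound

For a class of functions with values in $[0,1]$, let $\mathcal N(\varepsilon)$ be the supremum over probabilities $\mu$ of its covering number in $L^1(\mu)$.

We use Warren's bound in the form given by Goldberg and Jerrum (1995): $s\ge p$ polynomials of degree at most $D\ge1$ in $p$ variables have at most $(8eDs/p)^p$ sign vectors in $\{-1,0,1\}^s$. Counting round by round follows Bartlett et al. (2019).

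**Lemma 2.** *Under Assumptions 1–3, the class $\{f_\theta\}$ satisfies, for $0<\varepsilon\le1$,*
$$\log\mathcal N(\varepsilon)\le C\big(V+pL\log(e/\varepsilon)\big)\le CV\log(e/\varepsilon).$$

*Proof.* We first discretize $Z$, assuming it is not a point. Write $Z=\{s_i\ge0\text{ for all }i\}$ with at most $m$ affine slacks. Scale each slack that is not identically zero on $Z$ to have maximum 1. The average $z_0$ of their maximizers has $s_i(z_0)\ge1/m$ for each of them.

Put $\delta=\varepsilon/(8\chi)$ and $\bar z=(1-\delta)z+\delta z_0$. The nonzero slacks of $\bar z$ lie in $[\delta/m,1]$. Compare each with the thresholds
$$(1-\varepsilon/4)^j,\qquad 0\le j\le\lceil(4/\varepsilon)\log(m/\delta)\rceil.$$
These are $M_1$ affine tests on $z$, where $\log M_1\le C(\Lambda+\log\log\chi+\log(e/\varepsilon))$.

If $z$ and $z'$ give the same signs, then $s_i(\bar z)\ge(1-\varepsilon/4)s_i(\bar z')$ for all $i$. Thus $\bar z=(1-\varepsilon/4)\bar z'+(\varepsilon/4)z''$ for some $z''\in Z$. Convexity gives $G_{\mathrm a}(\bar z,y)\le G_{\mathrm a}(\bar z',y)+\varepsilon/4$. By symmetry and Assumption 2,
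$$|G_{\mathrm a}(z,y)-G_{\mathrm a}(z',y)|\le\varepsilon/4+2\chi\delta=\varepsilon/2\quad\text{for all }y.\tag{4}$$

Next, test each candidate of Lemma 1 for being defined and feasible, and apply the $M_1$ tests to it. Compare each pair of candidates in objective value and in each coordinate. After clearing denominators, this takes at most
$$M_2=M_0(1+m+M_1)+M_0^2(1+d)$$
polynomials in $\hat y$ of degree at most $2d+1$. Their signs identify an optimal candidate with plan $\zeta(\hat y)$ and determine its $M_1$ test signs.

Now suppose that $N$ functions $f_\theta$ have pairwise $L^1(\mu)$ distances greater than $\varepsilon$. Each pair differs by more than $\varepsilon/2$ on a set of measure at least $\varepsilon/2$. By a union bound, some sample of $s=p+\lceil4\varepsilon^{-1}\log N\rceil$ points meets all these sets. By (4), the $N$ parameters have distinct sign histories on that sample.

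Apply Warren's bound to each forecast round and then to the final tests. This gives
$$N\le(8eK^2s/p)^{pL}\,\big(8e(2d+1)KM_2s/p\big)^p.$$
With $u=p^{-1}\log N$, we have $s/p\le4(1+u)/\varepsilon$. Hence
$$u\le(L+1)\log(1+u)+C\big(V/p+L\log(e/\varepsilon)\big).$$
Finally, use $(L+1)\log(1+u)\le(1+u)/2+(L+1)\log(2L+2)$ and $L\le K$. A maximal separated set is a cover. ∎

The next lemma is a finite form of the maximal coupling of Goldstein (1979).

**Lemma 3.** *Under Assumption 4, $(\xi_1,\dots,\xi_{n+n'})$ can be coupled with two independent stationary blocks of lengths $n$ and $n'$, placed in succession. The first $n$ entries agree, and the expected number of disagreements is at most $\sum_{k=1}^{n'}\beta_k$.*

*Proof.* Let $\mu^0$ and $\nu^0$ be the two laws. For $1\le k\le n'+1$, let $\varphi_k$ delete entries $n+1,\dots,n+k-1$. Given $\mu^{k-1}$ and $\nu^{k-1}$, let $\lambda_k$ be the minimum of their images under $\varphi_k$. Reweighting by densities gives measures $\mu_k\le\mu^{k-1}$ and $\nu_k\le\nu^{k-1}$ with common image $\lambda_k$. Put $\mu^k=\mu^{k-1}-\mu_k$ and $\nu^k=\nu^{k-1}-\nu_k$.

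The images of $\mu^k$ and $\nu^k$ under $\varphi_k$ are mutually singular. They have the same difference as the images of $\mu^0$ and $\nu^0$, because $\varphi_k$ factors through every earlier $\varphi_j$. Thus $\mu^k$ has mass at most $\beta_k$, and mass zero for $k=n'+1$.

Couple $\mu_k$ with $\nu_k$ so that $\varphi_k$ agrees, and sum over $k$. Entry $n+k$ can differ only under the summands with index greater than $k$, whose total mass is at most $\beta_k$. ∎

The following argument is an offset symmetrization, as in Liang et al. (2015).

**Lemma 4.** *Let $\nu=\sum_i\nu_i$ be a finite sum of independent random nonnegative measures, each of mass at most $\kappa$. For a class of functions $h$ with values in $[0,1]$, both $\mathbb E\sup_h(\nu h-3\mathbb E\nu h)$ and $\mathbb E\sup_h(\mathbb E\nu h-3\nu h)$ are at most*
$$6\delta\,\mathbb E\nu(1)+4\kappa\log\mathcal N(\delta).$$

*Proof.* By Jensen's inequality, both are at most $\mathbb E\sup_h(\nu-3\nu')h$, where $\nu'$ is an independent copy. Write $\nu_i-3\nu_i'=2(\nu_i-\nu_i')-(\nu_i+\nu_i')$. Swapping the copies with independent signs $\epsilon_i$ gives the bound
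$$2\,\mathbb E\sup_h\sum_i(2\epsilon_i-1)\nu_ih.$$

Condition on the measures. Passing to a $\delta$-net for the normalized measure $\nu$ costs at most $3\delta\nu(1)$. For $0\le a\le\kappa$ and $\lambda=1/(2\kappa)$,
$$\mathbb Ee^{\lambda(2\epsilon_i-1)a}\le e^{2\lambda^2a^2-\lambda a}\le1.$$
The expected maximum over the net is therefore at most $2\kappa\log\mathcal N(\delta)$. ∎

We now shorten the blocks as the nets become finer. This idea comes from Doukhan et al. (1995), who use bracketing. Rio (2017) applies maximal coupling to empirical processes.

**Lemma 5.** *Suppose that $\mathcal N(\varepsilon)\le(e/\varepsilon)^V$ for $0<\varepsilon\le1$, where $V\ge1$. Under Assumption 4,*
$$\mathbb E\sup_f\Big|\frac1T\sum_{t=1}^Tf(\xi_t)-Pf\Big|\le C\rho_T(V).$$

*Proof.* Fix $q$. We bound the unnormalized supremum by $C(qV+T\bar\beta_q)$. Since $\bar\beta_q$ is nonincreasing, we may round $q$ up to $2^J$. Discarding fewer than $q$ observations, we may assume that $q$ divides $T$. Put $\sigma=q\bar\beta_q\ge1$ and $A=T\bar\beta_q$.

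*Couplings.* For $0\le j\le J$, let $\xi^{(j)}$ consist of independent stationary blocks of length $q2^{-j}$. Repeated use of Lemma 3 couples $\xi$ with $\xi^{(0)}$ with at most $(T/q)\sigma=A$ expected disagreements. It suffices to treat $\xi^{(0)}$.

Apply Lemma 3 independently within the blocks of $\xi^{(j)}$ to couple it with $\xi^{(j+1)}$, and glue these couplings. Write
$$D_j(h)=\sum_t\big(h(\xi_t^{(j)})-Ph\big),\qquad D_{J+1}=0.$$

For $j<J$, let $\nu^j$ put unit masses at both $\xi_t^{(j)}$ and $\xi_t^{(j+1)}$ whenever they differ. Let $\nu^J=\sum_t(\delta_{\xi_t^{(J)}}+P)$. Each $\nu^j$ is a sum of independent measures of mass at most $2q2^{-j}$, and
$$|(D_j-D_{j+1})(h)|\le\nu^j|h|,\qquad\mathbb E\nu^j(1)\le2^{j+1}A.$$

*Variances and nets.* Let $\Gamma_k$ be the first marginal of $|\mathrm{Law}(\xi_0,\xi_k)-P\otimes P|$. The measure $\Gamma=P+2\sum_{k=1}^{q-1}\Gamma_k$ has mass at most $4\sigma$. Expanding covariances gives $\operatorname{Var}D_j(h)\le T\,\Gamma|h|$ for $|h|\le1$.

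Choose a probability that dominates $\Gamma/(8\sigma)+\mathbb E\nu^j/(2^{j+2}A)$, and take a $4^{-j}$-net for it. The net has logarithmic size at most $2V(j+1)$. Each $f$ has an approximation $f_j$ in it with
$$\Gamma|f-f_j|\le8\sigma4^{-j},\qquad\mathbb E\nu^j|f-f_j|\le4A2^{-j}.$$

*Chaining.* With $f_{-1}=0$, telescoping gives
$$D_0(f)=\sum_{j=0}^JD_j(f_j-f_{j-1})+\sum_{j=0}^J(D_j-D_{j+1})(f-f_j).$$

In the first sum, level $j$ involves at most $e^{4V(j+1)}$ functions. Each gives variance at most $40T\sigma4^{-j}$ and independent block terms bounded by $2q2^{-j}$. Bernstein's inequality bounds the expected maximum absolute value by
$$C\Big(2^{-j}\sqrt{T\sigma V(j+1)}+2^{-j}qV(j+1)\Big)\le C(j+1)2^{-j}(A+qV),$$
where we used $T\sigma=Aq$.

For the second sum, apply Lemma 4 to $\{|f-f_j|\}$ with $\delta=2\cdot4^{-j}$. Pairs of net elements show that this class has $\log\mathcal N(\delta)\le4V(j+1)$. We obtain the same bound at level $j$. Summing over $j$ finishes the proof. ∎

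**Proof of Theorem 2.** Combine Lemmas 2 and 5 with (3), using $\rho_T(CV)\le C\rho_T(V)$ for $C\ge1$. ∎

### A.4. Lower bounds

**Proof of Theorem 3(a).** We realize a sawtooth as a plan through a difference of convex functions, as in Hempel et al. (2015). We then use bit extraction, as in Bartlett et al. (2019), and Assouad's method.

*The application.* Put $J=\lfloor d/2\rfloor$ and $r=\lfloor m/J\rfloor-3\ge3$, so that $J\log r\ge c\Lambda$. Define
$$w(s)=rs+2\sum_{i=1}^{r-1}(-1)^i(rs-i)_+,\qquad h(s)=2\sum_{i=1}^{r-1}(rs-i)_+.$$
Both $h+w$ and $h-w$ are convex. Thus
$$g(z,s)=h(s)+|z-w(s)|=\max\{z+(h-w)(s),\,-z+(h+w)(s)\}$$
is a maximum of $r+1$ affine functions. It is $2r^2$-Lipschitz in $s$.

Let $Z=[0,1]^J$, $z_0=\hat y$ and $\lambda=1/(4r^2)$. Take $\mathcal Y=\{0,1\}$ and
$$G_{\mathrm p}(z,\hat y)=\sum_{j=1}^J\lambda^jg(z_j,z_{j-1}),\qquad G_{\mathrm a}(z,y)=|z_J-y|.$$
The planning problem has $2J\le d$ variables and $J(r+3)\le m$ constraints. The dual feasible sets are products of simplices.

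Starting from $z_0^*=\hat y$, let $z_j^*$ be the projection of $w(z_{j-1}^*)$ onto $[0,1]$. With $\Delta_j=|z_j-z_j^*|$,
$$G_{\mathrm p}(z,\hat y)-G_{\mathrm p}(z^*,\hat y)\ge\sum_j\lambda^j(\Delta_j-2r^2\Delta_{j-1})\ge\frac12\sum_j\lambda^j\Delta_j.$$
So $z^*$ is the unique plan. On $[0,1]$ we have $w(s)=\operatorname{dist}(rs,2\mathbb Z)$, and hence $\zeta_J(s)=\operatorname{dist}(r^Js,2\mathbb Z)$.

Let $I=\lfloor\log_8(7r^J)\rfloor$. Use the $N=pI\ge cp\Lambda$ features $x_{a,i}=8^ir^{-J}e_a$, for $1\le a\le p$ and $0\le i<I$. For $\omega\in\{0,1\}^N$, choose the parameter with coordinates $\sum_{i<I}\omega_{a,i}8^{-i}$. Its forecasts lie in $[0,1]$, and at $x_{a,i}$ its plan satisfies
$$|z_J-\omega_{a,i}|\le1/7.\tag{5}$$

*The process.* Let $q$ be the least positive integer with $qN/T\ge\bar\beta_q$. Then $q\le T$. If $q>1$, minimality gives $\rho_T(N)\le2\bar\beta_{q-1}$. In all cases,
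$$\rho_T(N)\le4\bar\beta_q.\tag{6}$$

Put $a_1=1$. Define $a_2,\dots,a_q\ge0$ by
$$\sum_{\ell>k}\ell a_\ell=\beta_k/2,\qquad 1\le k<q.$$
Declare each integer interval of length $\ell\le q$ *active* independently with probability $a_\ell$. Give it an independent mark $(X,Y)$, where $X$ is uniform on the $N$ features and $Y=\omega_X$ with conditional probability $1/2+\ell/(8q)$. Let $\xi_t$ be the mark of the longest active interval containing $t$, breaking ties by the latest start. This process is stationary.

To check Assumption 4, resample all intervals containing both $0$ and $k$, and recompute $(\xi_t)_{t\ge k}$. The result has the same law and is independent of the original past. It changes only if one of these intervals is active in either copy. That event has probability at most $2\sum_{\ell>k}\ell a_\ell\le\beta_k$.

For $1\le k<q$, the selected length exceeds $k$ with probability at least $1-e^{-\beta_k/2}\ge\beta_k/3$. Its mean is therefore at least $q\bar\beta_q/3$. Consequently,
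$$\mathbb P(Y_t=\omega_{X_t}\mid X_t)=\tfrac12+\gamma,\qquad\gamma\ge\bar\beta_q/24.$$

*Testing.* Suppose that $\omega$ and $\omega'$ differ in one coordinate. For $u\le1/4$, the Kullback–Leibler divergence between Bernoulli laws with means $1/2\pm u$ is at most $16u^2$. At most $2T$ intervals of each length meet $[1,T]$. Also,
$$\sum_\ell\ell^2a_\ell\le1+2\sum_{\ell\ge2}(\ell-1)\ell a_\ell=q\bar\beta_q.$$
Even if all active intervals meeting $[1,T]$ and their marks are revealed, the divergence is at most
$$\sum_\ell\frac{2Ta_\ell}{N}\cdot16\Big(\frac{\ell}{8q}\Big)^2\le\frac{T\bar\beta_q}{2Nq}\le\frac12.$$

By Pinsker's inequality, the two sample laws are within total variation distance $1/2$. Averaged over $\omega$, every estimated plan therefore has $\mathbb E|z_J(x)-\omega_x|\ge1/4$ at each feature $x$. The expected assessment cost of a plan is
$$\frac12-\gamma+\frac{2\gamma}N\sum_x|z_J(x)-\omega_x|.$$
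By (5), the average excess cost is at least $2\gamma(1/4-1/7)$. Now (6) proves the claim. ∎

**Proof of Theorem 3(b).** We adapt the overfitting idea of Feldman (2016) to a corner of a square. Let $N=\lfloor\log_4\chi\rfloor\ge2$, $Z=[0,1]^2$ and $\mathcal Y=\{0,1\}^N$. For $1\le j\le N$, put
$$z^j=(4^{-j},4^{j-N}),\qquad a_j=\tfrac14(4^j,4^{N-j}).$$
Take
$$G_{\mathrm p}(z,\hat y)=|z_1-\hat y_1|+|z_2-\hat y_2|,\qquad G_{\mathrm a}(z,y)=\max\{0,\max_j(y_j-a_j^\top z)\}.$$
The assessment cost lies in $[0,1]$ and has steepness at most $4^N\le\chi$. We have $a_j^\top z^j=1/2$ and $a_i^\top z^j>1$ for $i\ne j$. Hence $G_{\mathrm a}(z^j,y)=y_j/2$, while $G_{\mathrm a}((1,1),y)=0$.

Split the parameters into $p'=\lfloor p/2\rfloor$ pairs. The feature is a uniform unit coordinate vector in $\mathbb R^{p'}$. The forecast is the pair it selects, padded with zeros. Independently, the coordinates of $Y$ are i.i.d. Bernoulli variables with mean
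$$\alpha=\min\{1/2,\ p'\log N/(4T)\}.$$
Then $R^*=0$.

For each pair, choose the first $z^j$ for which all observations of that pair have $Y_j=0$. If there is none, choose $(1,1)$. This gives zero empirical cost.

With probability at least $1/2$, a given pair has at most $2T/p'$ observations. Conditionally on such features, each $j$ qualifies independently with probability at least $(1-\alpha)^{2T/p'}\ge1/N$. Some $j$ then qualifies with probability at least $1/2$. Thus $\mathbb ER(\theta_T)\ge\alpha/8$, and $\log N\ge c\log\log\chi$. ∎

### A.5. The modified estimator

The next lemma is a simplified form of vertical decomposition; see Ezra et al. (2020).

**Lemma 6.** *One can assign a polyhedron $\Pi(h_1,\dots,h_{2p})\subset\mathbb R^p$ to every list of $2p$ affine functions so that the following holds. If $\mathcal H$ is a nonempty finite set of affine functions that are nonnegative at $\theta$, then some list from $\mathcal H$ satisfies*
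$$\theta\in\Pi(h_1,\dots,h_{2p})\subset\{h\ge0\text{ for all }h\in\mathcal H\}.$$

*Proof.* For $p=0$, take the one-point space. Otherwise, let $\partial h$ be the coefficient of the last variable. If $\partial h=0$, put $\tilde h=h$. If not, put $\tilde h=h-(\partial h/\partial h_i)h_i$ for the first $i\in\{1,2\}$ with $\partial h\,\partial h_i>0$, and put $\tilde h=0$ if there is no such $i$. These functions do not involve the last variable. Define
$$\Pi(h_1,\dots,h_{2p})=\{h_1\ge0,\ h_2\ge0\}\cap\big(\Pi(\tilde h_3,\dots,\tilde h_{2p})\times\mathbb R\big).$$

Given $\mathcal H$ and $\theta$, let $h_1$ minimize $h(\theta)/|\partial h|$ among the functions with $\partial h>0$. Let $h_2$ do so among those with $\partial h<0$. If one group is empty, repeat the other choice. If both are empty, choose any members.

For every $h\in\mathcal H$, we then have $\tilde h(\theta)\ge0$, and $h-\tilde h$ is a nonnegative multiple of $h_1$ or $h_2$. Apply the induction hypothesis to $\{\tilde h:h\in\mathcal H\}$. ∎

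Given $\theta$ and a nonempty finite set of features, choose for each feature a closed cell containing its forecast. Apply Lemma 6 to the inequalities of these cells. This gives the following fact.

$(*)$ *Some prism built from these features contains $\theta$, and all these features are regular for it.*

**Lemma 7.** *If a polyhedron $\Pi$ meets $\Theta$, there is a grid of at most $(1+2pT)^p$ points in $\Pi\cap\Theta$ with the following property. For every $\theta\in\Pi\cap\Theta$, some grid point $\theta'$ satisfies $f_{\theta'}(x,y)\le f_\theta(x,y)+1/T$ for all regular $x$ and all $y$.*

*Proof.* Write $\Pi\cap\Theta$ as a polytope $\Pi_0$ plus a cone. For regular $x$, the plan is affine and bounded on $\Pi$, so it is constant along the cone. We may thus assume $\theta\in\Pi_0$.

By John's theorem, there are coordinates on the affine hull of $\Pi_0$ in which it contains the unit ball and lies in the concentric ball of radius $p$. Take a $1/T$-net of $\Pi_0$ of the stated size. A net point within $1/T$ of $(1-1/T)\theta$ has the form $(1-1/T)\theta+\theta''/T$ with $\theta''\in\Pi_0$. For regular $x$, the cost is convex on $\Pi_0$ and lies in $[0,1]$, which gives the claim. ∎

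The prisms and grids can be chosen semialgebraically in the coefficients of the list, and hence measurably. A *code* is a list of $2p$ pairs, each consisting of a sample index and a half-space label. Its prism depends on at most $2p$ observations. This permits a sample compression argument (Littlestone and Warmuth 1986).

**Proof of Theorem 4(a).** Fix $q$. We may assume $qV_0\le T/24$, since the bound is otherwise trivial. Then $p\le T$ and $\log|\mathcal C|\le CV_0$.

*Approximation.* Let $N=\lfloor\lfloor T/2\rfloor/q\rfloor$, so that $N\ge T/(6q)\ge4p$. Apply Lemma 3 repeatedly to the process observed every $q$ steps. This couples $X_q,\dots,X_{Nq}$ with i.i.d. features $X'_1,\dots,X'_N$, with at most $N\beta_q$ expected disagreements.

Fix a code for the i.i.d. sample. Let $\pi$ be the probability that a fresh feature is not regular for its prism. Let $U$ count the irregular features among the at least $N/2$ observations that the code does not use. Conditioning on those it does use gives
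$$\mathbb Ee^{N\pi/4-U}\le\mathbb E\exp\Big(\frac{N\pi}4-\frac N2(1-e^{-1})\pi\Big)\le1.$$
Hence the maximum of $N\pi/4-U$ over all codes has expectation at most $2p\log(2MN)$.

Fix $\theta\in\Theta$ and apply $(*)$ to the features on which the two samples agree. These include the first feature. The resulting prism is among those built by Algorithm 1, and its count $U$ is at most the number of disagreements. By Lemma 7,
$$\mathbb E\min_{\mathcal C}R\le R(\theta)+\frac1T+4\beta_q+\frac{8p\log(2MN)}N\le R(\theta)+C\Big(\frac{qV_0}T+\bar\beta_q\Big).$$

*Selection.* By Lemma 3, we can make the second half of the sample independent of the first by changing an expected fraction of at most $\bar\beta_q$ of its entries. Conditionally on the first half, $\mathcal C$ is a fixed finite set. Lemma 5 bounds the expected uniform error over $\mathcal C$ by $C(qV_0/T+\bar\beta_q)$. Selection adds at most twice this error. Now take the infimum over $\theta$ and $q$. ∎

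**Proof of Theorem 4(b).** We may assume $V_0\le T$. Build $\mathcal C$ from all $T$ features. Its points are indexed by at most $e^{CV_0}$ pairs of a code and a grid index, and each depends on at most $2p$ observations. Conditioning on those observations and applying Hoeffding's lemma gives
$$\mathbb E\max_{\mathcal C}|R_T-R|\le C\sqrt{V_0/T}.\tag{7}$$

By $(*)$ and Lemma 7, some $\theta'\in\mathcal C$ satisfies $f_{\theta'}(\xi_t)\le f_{\theta_T}(\xi_t)+1/T$ for all $t\le T$. Since $\mathbb ER_T(\theta_T)\le R^*+\varepsilon_T$, inequality (7) yields
$$\mathbb ER(\theta')\le R^*+C\sqrt{V_0/T}+\varepsilon_T.\tag{8}$$

We also have $R_T(\theta_T)\le R_T(\theta')+\varepsilon_T$. Together with the pointwise inequality, this implies
$$\frac1T\sum_t|f_{\theta_T}-f_{\theta'}|(\xi_t)\le\frac2T+\varepsilon_T.$$

Apply the second bound of Lemma 4 to $\nu=\sum_t\delta_{\xi_t}$ and the class $\{|f_\theta-f_\vartheta|:\theta,\vartheta\in\Theta\}$, with $\delta=2/T$. By Lemma 2, its logarithmic covering number is at most $C(V_0+p\log\log\chi)$. Therefore
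$$\mathbb E\,P|f_{\theta_T}-f_{\theta'}|\le\frac{C(V_0+p\log\log\chi)}T+3\varepsilon_T.$$
Adding this to (8) proves the claim. ∎
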